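\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title{Cost and speed of configurational cooling of Langevin dynamics:\\ a three-quarters Arrhenius law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how cheaply and how fast a control can make an underdamped Langevin system on $\R^n$, coupled to a fixed heat bath, sample the Gibbs density $\propto e^{-\beta V}$ as $\beta\to\infty$. The stationary law of the position must be exact, while that of the velocity is free. The potential is a Morse function with bounded Hessian and quadratic confinement. The control may depend on $V$ and may use memory and auxiliary randomness. We prove that the least stationary mean-square control cost is $(c_*+o(1))\beta^{1/3}$ with an explicit constant $c_*$, whereas the linear feedback studied by Breiten, Hartmann, Neureither and Sharma has a cost of order $\beta$. For every budget $b\ge(c_*+\eps)\beta^{1/3}$ we then determine the least mixing time up to a constant factor. For two wells of equal depth $\Delta$ it is of order $b^{-1/4}\beta^{-3/8}e^{3\beta\Delta/4}$. Thus a quarter of the barrier can be removed from the Arrhenius exponent at almost the minimal cost, and removing any larger fraction requires a cost that is exponential in $\beta$.
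\end{abstract}

\section{Introduction}

A Langevin system can be held below the temperature of its heat bath by a feedback force that opposes the velocity. This mechanism is known as cold damping. Chen, Georgiou and Pavon \cite{CGP} identified the linear velocity feedback that maintains a low-temperature Gibbs measure with the least mean-square force. Breiten, Hartmann, Neureither and Sharma \cite{BHNS} obtained the same feedback from an entropy production functional and examined it as a tool for sampling and optimisation. They found that a growing separation of the two temperatures leads to overdamped motion or to a gradient flow, and hence not to unlimited acceleration. They proposed the study of more general feedback laws.

The main obstacle to sampling at inverse temperature $\beta\gg1$ is the Arrhenius law: crossing a barrier of height $\Delta$ takes a time of about $e^{\beta\Delta}$. The exponent is the same for overdamped dynamics \cite{HKS}, for kinetic Langevin dynamics \cite{Mon,JM} and for third-order Langevin dynamics \cite{WZ}. It can be lowered by moving very fast through regions of low probability, as in tempered diffusions \cite{RS} and geometrically tempered Hamiltonian Monte Carlo \cite{ND}, but these methods put no price on the forces that they use. On the physical side, there are bounds on the amplification of transition rates by dissipation \cite{KSL}, on the thermodynamic cost of feedback cooling \cite{Dec}, and on the kinetic temperature that bounded gains can reach \cite{Oda}. We are not aware of earlier matching bounds on the mixing time of a multimodal target at a given control cost.

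Here we prove such bounds, in the regime of \cite{BHNS} in which the bath temperature is fixed and the target temperature tends to zero. The starting point is that sampling and optimisation use only the position. We therefore prescribe its stationary law exactly, leave the law of the velocity free, and admit all non-anticipating controls, including those with memory and auxiliary randomness. For Morse potentials with bounded Hessian and quadratic confinement there are two results.

First, the least cost grows like $\beta^{1/3}$, and we find the constant (Theorem \ref{thm:cost}). Cold damping has a cost of order $\beta$. For a quadratic potential this result is a classical linear-quadratic computation, equivalent to that of the confinement free energy of a stiff polymer \cite{Odi,Bur}. The main result is Theorem \ref{thm:speed}. For any budget $b$ that exceeds the least cost by a fixed factor greater than one, the least mixing time is of order
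\[
b^{-1/4}\bigl(\beta^{-1/4}+\beta^{-3/8}e^{\beta\Delta_*}\bigr),\qquad
\Delta_*=\max_{m\neq m_1}\Bigl(\tfrac34H(m)-V(m)\Bigr).
\]
Here $m_1$ is a global minimum, $V(m_1)=0$, and $H(m)$ is the height of the lowest pass from the local minimum $m$ to $m_1$. The classical exponent is the same expression without the factor $3/4$.

The proofs adapt several known ideas. The lower bounds use the integration by parts behind the Gagliardo--Nirenberg inequality \cite{Nir}, with an exponent close to the endpoint in the manner of Yudovich, and a multiplier of the kind used in kinetic moment lemmas \cite{LP}. The matching control routes mass along fixed paths, as in \cite{HKS} and in the lifts of \cite{CLP}, and it regenerates at a state-dependent rate, as in \cite{WPRS}. What has to be added is a way of following these paths with finite acceleration, in the presence of noise, without changing the law of the position.

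Section \ref{sec:model} sets up the control problem. The theorems are motivated and stated in Section \ref{sec:limit}, specialised to three potentials in Section \ref{sec:examples}, and discussed in Section \ref{sec:discussion}. The appendices contain the proofs.

\section{Controlled Langevin dynamics}\label{sec:model}

Following \cite{BHNS}, we consider the equation
\begin{equation}\label{sde}
dX_t=Y_t\,dt,\qquad dY_t=\bigl(\sigma u_t-\nabla V(X_t)-\gamma Y_t\bigr)dt+\sigma\,dW_t
\end{equation}
on $\R^n\times\R^n$. The matrix $\gamma$ is symmetric positive definite and $2\gamma=\bar\beta\sigma\sigma^\top$. The data $V,\gamma,\sigma$, and with them the simulation temperature $1/\bar\beta$, are fixed. The target is the probability density $\pi\propto e^{-\beta V}$ on $\R^n$. The following assumption is in force throughout.

\begin{ass}\label{ass}
The potential $V$ is smooth, its Hessian is bounded, its critical points are nondegenerate, and $\min V=0$. Moreover, $\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|^2>0$.
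\end{ass}

In particular, $V$ grows quadratically and has finitely many critical points. Let $m_1,\dots,m_k$ be its global minima and $K_i=\nabla^2V(m_i)$. The limiting weights of these minima under $\pi$ are $w_i\propto(\det K_i)^{-1/2}$, with $\sum_iw_i=1$. For a local minimum $m\ne m_1$, let $H(m)$ be the infimum of $\max V$ over continuous paths from $m$ to $m_1$.

Positive constants $c,C$ depend only on $V,\gamma,\sigma$ and may change from line to line. We write $\asymp$ for equality up to such constants, and we always take $\beta$ sufficiently large.

\subsection{A control problem with a prescribed position marginal}

\begin{defn}[Admissible controls]
An admissible control consists of a filtered probability space, a Brownian motion $W$ for the filtration, a progressively measurable process $u$ and an adapted solution of \eqref{sde}, such that $(X_t,Y_t,u_t)_{t\ge0}$ is stationary, $X_t$ has density $\pi$, and
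\[
J(u)=\tfrac12\bE|u_0|^2<\infty .
\]
We denote the class of admissible controls by $\cU_\beta$.
\end{defn}

The filtration may be larger than that of $(X,Y)$, so the controller may have an internal state and its own source of randomness. The cost $J$ is the quadratic (Girsanov) cost of \cite[Section V]{CGP} per unit time. We measure speed by
\[
d(t)=\sup_{S,S'}\bigl|\bP(X_t\in S'\mid X_0\in S)-\pi(S')\bigr|,\qquad
\tmix(u)=\inf\Bigl\{t>0\colon \sup_{s\ge t}d(s)\le\tfrac14\Bigr\},
\]
where $S,S'$ are Borel sets with $\pi(S)>0$.

The feedback of \cite{CGP,BHNS} is $u^{\rm cd}_t=-\frac12(\beta-\bar\beta)\sigma^\top Y_t$. It preserves the full Gibbs measure $\pi\otimes\cN(0,\beta^{-1}I)$. Hence it is admissible, and
\begin{equation}\label{cdcost}
J(u^{\rm cd})=\frac{(\beta-\bar\beta)^2}{8\beta}\tr(\sigma\sigma^\top).
\end{equation}

\section{Low target temperature limit}\label{sec:limit}

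Each theorem below is preceded by a formal argument that explains its scaling. The proofs do not rely on these arguments.

\subsection*{Least cost}

Let $n=1$, $\sigma=1$ and $V(x)=Kx^2/2$. The total force $-\vartheta\beta Kx-y/(2\vartheta)$ produces the position density $\pi$ and a velocity of variance $\vartheta$. Half of its mean square equals
\[
\tfrac12\beta K\vartheta^2+\frac1{8\vartheta}.
\]
The first term pays for confining the particle and the second for slowing it down. Cold damping corresponds to $\vartheta=1/\beta$. The minimum is attained at the much larger value $\vartheta=\frac12(\beta K)^{-1/3}$, and it equals $\frac38(\beta K)^{1/3}$. To leading order, no control does better than applying this rule in each of the deepest wells.

\begin{thm}[Cube-root law]\label{thm:cost}
Under Assumption \ref{ass},
\[
\lim_{\beta\to\infty}\beta^{-1/3}\inf_{u\in\cU_\beta}J(u)=c_*:=\frac38\sum_{i=1}^kw_i\tr\bigl[(\sigma^\top K_i\sigma)^{1/3}\bigr].
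\]
\end{thm}

\subsection*{Least mixing time}

Consider a well with minimum $m$ and a pass of height $H$. The integral of $\pi$ over a dividing surface through the pass is of order $h=\beta^{1/2}e^{-\beta H}$. Particles that cross this surface at speed $v$ can therefore carry a flux $j$ of order at most $hv$. Each of them has to be accelerated and stopped within a distance of order one. This takes a force of order $v^2$ for a time of order $1/v$, and so it costs $v^3$. A budget $b$ imposes $jv^3\lesssim b$. The two constraints allow a flux of order $b^{1/4}h^{3/4}$, which has to exchange a mass of order $e^{-\beta V(m)}$. This suggests the definitions
\begin{equation}\label{Lambda}
\Delta_*=\max_{m\ne m_1}\Bigl(\tfrac34H(m)-V(m)\Bigr),\qquad
\Lambda_\beta=\beta^{-1/4}+\beta^{-3/8}e^{\beta\Delta_*}.
\end{equation}
The maximum is over local minima, and $\Delta_*=-\infty$ if $m_1$ is the only one. The term $\beta^{-1/4}$ accounts for relaxation inside a deepest well.

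\begin{thm}[Three-quarters law]\label{thm:speed}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, for all sufficiently large $\beta$ and all $u\in\cU_\beta$,
\[
\tmix(u)\ge c\,J(u)^{-1/4}\Lambda_\beta .
\]
\item[(b)] For every $\eps>0$ there are $c_\eps,\beta_\eps>0$ with the following property. For all $\beta\ge\beta_\eps$ and all $b\ge(c_*+\eps)\beta^{1/3}$, some $u\in\cU_\beta$ satisfies $J(u)\le b$ and
\[
d(t)\le2\exp\bigl(-c_\eps b^{1/4}\,t/\Lambda_\beta\bigr),\qquad t\ge0 .
\]
\end{enumerate}
Consequently, for $\beta$ and $b$ as in (b), the time $T_\beta(b)=\inf\{\tmix(u)\colon u\in\cU_\beta,\ J(u)\le b\}$ satisfies
\[
c\,b^{-1/4}\Lambda_\beta\le T_\beta(b)\le C_\eps\,b^{-1/4}\Lambda_\beta .
\]
\end{thm}

By Theorem \ref{thm:cost}, budgets below $(c_*-\eps)\beta^{1/3}$ admit no control at all. The control in (b) alternates between resting periods, in which it is close to the cheapest control, and flights to an independent new position. The flights use a small part of the probability that $\pi$ assigns to the passes, and the resting dynamics is adjusted so that it supplies exactly the remainder.

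\begin{rem}\label{rem:gibbs}
Both gains come from freeing the velocity. If an admissible control preserves the full Gibbs measure $\pi\otimes\cN(0,\beta^{-1}I)$, then
\[
J(u)\ge J(u^{\rm cd})\qquad\text{and}\qquad \tmix(u)\ge c\,e^{\beta(H(m)-V(m))}
\]
for every local minimum $m\ne m_1$. The second inequality is the classical bound of transition state theory, see e.g.\ \cite{VT}. Both are verified at the end of Appendix \ref{app:lower}.
\end{rem}

\section{Examples}\label{sec:examples}

In this section a \emph{near-minimal budget} is $b=(c_*+\eps)\beta^{1/3}$ with $\eps>0$ fixed, and constants may depend on $\eps$.

\subsection{A harmonic oscillator}

Let $n=1$ and $V(x)=Kx^2/2$. Under cold damping the eigenvalues of the drift solve $\lambda^2+(\beta/\bar\beta)\gamma\lambda+K=0$. The slow one is asymptotic to $-\bar\beta K/(\beta\gamma)$, so both the relaxation time and the cost are of order $\beta$. Here $\Lambda_\beta=\beta^{-1/4}$. A near-minimal budget gives $T_\beta(b)\asymp\beta^{-1/3}$, and the budget \eqref{cdcost} of cold damping gives $T_\beta(b)\asymp\beta^{-1/2}$. In both cases the optimal mixing time decreases as the two temperatures separate.

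\subsection{A bistable system}

Suppose that $V$ has exactly two local minima, both global, and that the pass between them has height $\Delta$. Then $\Delta_*=\frac34\Delta$, and a near-minimal budget gives
\[
T_\beta(b)\asymp\beta^{-11/24}e^{3\beta\Delta/4}
\]
in every dimension. Cold damping costs more by a factor of order $\beta^{2/3}$ and needs a time of at least $ce^{\beta\Delta}$. No budget $b=e^{o(\beta)}$ improves the exponent $\frac34\Delta$. A mixing time of order one is possible with a budget of order $\beta^{-3/2}e^{3\beta\Delta}$, and with no budget of smaller order.

\subsection{A tilted double well}

Now let the second minimum have height $v>0$ and let the pass have height $H>v$. Then $\Delta_*=\frac34H-v$, and there is a threshold at $v=\frac34H$. If $v<\frac34H$, every control of subexponential cost mixes exponentially slowly. If $v\ge\frac34H$, a near-minimal budget gives $T_\beta(b)\asymp\beta^{-1/3}$, as for the harmonic oscillator. On both sides of the threshold, cold damping needs a time of at least $ce^{\beta(H-v)}$.

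\section{Discussion}\label{sec:discussion}

Theorems \ref{thm:cost} and \ref{thm:speed} say how far the feedback of \cite{CGP,BHNS} can be improved at a fixed simulation temperature, if exact sampling of the position is the goal. The cost drops from the order of the temperature ratio to its cube root. In the Arrhenius exponent, the height of each pass above the global minimum is multiplied by $3/4$, and no control of subexponential cost does better.

The optimal controls are benchmarks and not practical algorithms. They use the location of the wells and passes of $V$, and our constants depend on the dimension. The cost is a stationary average, so it permits exponentially large forces on exponentially rare occasions. This is the reason for the threshold in the tilted double well. The lower bound on the mixing time uses the fact that the small probability of the passes is prescribed, and it says nothing about samplers that are only accurate in total variation.

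The lower bounds apply in particular to memoryless laws $u_t=u(X_t,Y_t)$. If the global minimum is unique, the memoryless law \eqref{rest} with $\varrho=\pi$ attains the constant $c_*$. The control in Theorem \ref{thm:speed}(b), however, has an internal state. We do not know whether memoryless laws attain the same mixing time, nor do we identify the constant in front of it.

\appendix

\section{Velocity moments and sublevel sets}\label{app:prelim}

We use Laplace's method without further comment. It gives, for instance, $\int e^{-\beta V}\asymp\beta^{-n/2}$, and $\pi(V\ge r)\le C_r\beta^{n/2}e^{-\beta r}$ for fixed $r>0$. We write $\|\cdot\|_p$ for the $L^p(\bP)$ norm, and we omit the time index of stationary processes.

\subsection{Reduction to the total force}

Let $F=\sigma u-\nabla V(X)-\gamma Y$, so that
\begin{equation}\label{free}
dX_t=Y_t\,dt,\qquad dY_t=F_t\,dt+\sigma\,dW_t .
\end{equation}
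For $u\in\cU_\beta$, variation of constants shows that $Y_t-e^{-\gamma t}Y_0$ is bounded in $L^2$. It converges in law to $Y_0$ as $t\to\infty$. Hence $Y\in L^2$, and then $F\in L^2$. Conversely, a stationary solution $(X,Y,F)$ of \eqref{free} with $X\sim\pi$ and $Y,F\in L^2$ defines an admissible control.

For $\phi\in C^2(\R^{2n})$ put
\[
\cG\phi=Y\cdot\nabla_x\phi+F\cdot\nabla_y\phi+\tfrac12\sigma\sigma^\top\!:\nabla_y^2\phi ,
\]
evaluated at $(X,Y)$. By It\^o's formula and stationarity,
\begin{equation}\label{stat}
\bE[\cG\phi]=0\qquad\text{if }\ \phi,\ \cG\phi\in L^1\ \text{ and }\ \nabla_y\phi\in L^2 .
\end{equation}
The choices $\phi=(x-m_1)\cdot y$ and $\phi=|y|^2/2$ give
\begin{equation}\label{virial}
\bE|Y|^2=-\bE[(X-m_1)\cdot F],\qquad \bE[Y\cdot F]=-\tfrac12\tr(\sigma\sigma^\top).
\end{equation}
Define $\cA=\frac12\bE|\sigma^{-1}F|^2$. The first identity yields $\|Y\|_2\le C\cA^{1/4}$, and the second then yields $\cA\ge c$. It follows that
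\[
|J^{1/2}-\cA^{1/2}|\le C\bigl(\|\nabla V(X)\|_2+\|Y\|_2\bigr)\le C\cA^{1/4}.
\]
It therefore suffices to prove both theorems with $\cA$ in place of $J$. Indeed, Theorem \ref{thm:cost} for $\cA$ shows that $\cA\to\infty$, and hence $J/\cA\to1$, uniformly on $\cU_\beta$. Theorem \ref{thm:speed}(b) for $J$ follows from its version for $\cA$, applied with $\eps/2$ and the budget $b(c_*+\eps/2)/(c_*+\eps)$.

Finally, replace $(X,Y,F)$ by $(\sigma^{-1}X,\sigma^{-1}Y,\sigma^{-1}F)$ and $V$ by $V(\sigma\,\cdot)$. This turns $K_i$ into $\sigma^\top K_i\sigma$, and it preserves Assumption \ref{ass}, the weights $w_i$, the exponent $\Delta_*$ and the function $d$. \emph{From now on $\sigma=I$ and the cost is $\cA=\frac12\bE|F|^2$.} We write
\[
\Omega_i=(\beta K_i)^{1/3},\qquad\text{so that}\qquad c_*\beta^{1/3}=\tfrac38\sum_iw_i\tr\Omega_i .
\]

\subsection{Moments of the velocity}

If $X$ were bounded, $\cA$ would control the fourth moment of $Y$. The next lemma comes close enough to this exponent that only a constant is lost later. Its second estimate shows that the moment cannot concentrate on a thin slab.

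\begin{lem}\label{lem:moment}
Let $\beta\ge2$ and $p=4-1/\beta$. Let $e$ be a unit vector, and let $\psi\colon\R\to[0,1]$ be smooth and nondecreasing with bounded derivative. Every admissible control satisfies
\[
\|Y\|_p\le C\cA^{1/4},\qquad \bE\bigl[\psi'(e\cdot X)\,|e\cdot Y|^p\bigr]\le C\cA^{p/4},
\]
where $C$ does not depend on $e$ or $\psi$.
\end{lem}

\begin{proof}
Put $q=2p/(4-p)\le8\beta$, so that $\frac1q+\frac{p-2}p+\frac12=1$. The function $|x|^8e^{-V(x)}$ is bounded and integrable. Hence
\[
\bE|X|^{8\beta}\le C\beta^{n/2}\int\bigl(|x|^8e^{-V(x)}\bigr)^\beta dx\le C^\beta ,
\]
and so $\|X\|_q\le C$.

For $v>0$ and $r\in\R$, let $M(r)=v\tanh(|r|/v)$ and $\Phi(r)=\int_0^rM(s)^{p-2}ds$. Since $3<p<4$, we have $\Phi\in C^2$ and $|\Phi''|\le2M^{p-3}$. Since $M$ is concave on $[0,\infty)$ and $M(r)\le|r|$, we also have $r\Phi(r)\ge M(r)^p/3$. Write $\eta=e\cdot Y$ and $N=\|M(\eta)\|_p<\infty$. As $\Phi'$ and $\Phi''$ are bounded, \eqref{stat} applies to $\phi=(e\cdot x)\Phi(e\cdot y)$. With H\"older's inequality it gives
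\[
\tfrac13N^p\le\bE[\eta\Phi(\eta)]\le\bE\bigl[|X|M(\eta)^{p-2}|F|\bigr]+\bE\bigl[|X|M(\eta)^{p-3}\bigr]\le C\cA^{1/2}N^{p-2}+CN^{p-3}.
\]
Thus $N^3\le C(\cA^{1/2}N+1)$. Since $\cA\ge c$, this implies $N\le C\cA^{1/4}$. Letting $v\to\infty$, and taking for $e$ the coordinate vectors, proves the first estimate.

Because $2(p-2)\le p$, we may now apply \eqref{stat} to $\phi=\psi(e\cdot x)\,(e\cdot y)|e\cdot y|^{p-2}$. This gives
\[
\bE\bigl[\psi'(e\cdot X)|\eta|^p\bigr]\le3\|\eta\|_p^{p-2}\|F\|_2+3\|\eta\|_p^{p-3}\le C\cA^{p/4}.\qedhere
\]
\end{proof}

\subsection{Sublevel sets}

We record a standard consequence of the Morse lemma.

\begin{lem}\label{lem:morse}
Let $U\colon\R^n\to\R$ be a smooth coercive Morse function and let $H\in\R$. Then $\{U<H\}$ has finitely many components, and $\{U\le H\}$ is the union of their closures and of finitely many isolated points.

Suppose that the closures of two different components meet at $s$. Then $s$ is a critical point of index one with $U(s)=H$. If $e$ is a unit eigenvector for the negative eigenvalue of $\nabla^2U(s)$, then
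\begin{equation}\label{saddle}
U(x)\ge H+c|x-s|^2-C|e\cdot(x-s)|^2\qquad\text{near }s .
\end{equation}
Near $s$, the set $\{U\le H\}\setminus\{s\}$ consists of one piece of each of the two closures. These pieces lie strictly on opposite sides of the hyperplane $e\cdot(x-s)=0$.
\end{lem}

\begin{proof}
Each component contains a local minimum, so there are finitely many. Consider a point of height $H$. By the implicit function theorem and the Morse lemma, it has arbitrarily small neighbourhoods in which $\{U<H\}$ is connected if the point is regular or has index at least two, is empty if the index is zero, and has two components if the index is one. Except for index zero, $\{U\le H\}$ is locally the closure of $\{U<H\}$. For index one, \eqref{saddle} follows from Taylor's formula, and it shows that the hyperplane meets $\{U\le H\}$ locally only in $s$. The points $s\pm te$ belong to $\{U<H\}$ for small $t>0$, so there is one local component on each side.
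\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

\subsection{The lower bound in Theorem \ref{thm:cost}}

We may assume that $\cA\le\beta$. With $z=x-m_i$, let
\[
S_i(x,y)=\tfrac14z^\top\Omega_i^3z+\tfrac12z^\top\Omega_i^2y+\tfrac12y^\top\Omega_iy .
\]
Then $y\cdot\nabla_xS_i-\frac12|\nabla_yS_i|^2=-\frac18z^\top\Omega_i^4z$. Completing the square gives
\begin{equation}\label{riccati}
\tfrac12|F|^2+\cG S_i\ge\tfrac12\tr\Omega_i-\tfrac18(X-m_i)^\top\Omega_i^4(X-m_i).
\end{equation}
Fix smooth functions $\zeta_i\colon\R^n\to[0,1]$ with disjoint compact supports, such that $\zeta_i=1$ near $m_i$. We have $Y\in L^3$ by Lemma \ref{lem:moment}, so \eqref{stat} applies to $\zeta_i(x)S_i(x,y)$. Since $V\ge c$ on the support of $\nabla\zeta_i$, and since $1-3/p\ge1/7$,
\[
\bigl|\bE[\zeta_i\,\cG S_i]\bigr|=\bigl|\bE[S_i\,Y\cdot\nabla\zeta_i]\bigr|\le C\beta\,(1+\|Y\|_p)^3\,\pi(V\ge c)^{1/7}\longrightarrow0 ,
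\]
uniformly over the controls under consideration. Moreover,
\[
\bE[\zeta_i(X)]\to w_i,\qquad \beta\,\bE\bigl[\zeta_i(X)(X-m_i)(X-m_i)^\top\bigr]\to w_iK_i^{-1}.
\]
Multiply \eqref{riccati} by $\zeta_i(X)$, take expectations and sum over $i$. The result is
\[
\cA\ge\sum_i\bigl(\tfrac12-\tfrac18\bigr)w_i\tr\Omega_i-o(\beta^{1/3})=(c_*-o(1))\beta^{1/3}.
\]

\subsection{Proof of Theorem \ref{thm:speed}(a)}

Let $g\colon\R^n\to[0,1]$ be smooth and Lipschitz, with $g=1$ on a set $N_1$ and $g=0$ on a set $N_0$, both of positive measure. If $d(t)\le\frac14$, the conditional means of $g(X_t)$ given $X_0\in N_1$ and given $X_0\in N_0$ differ by at most $\frac12$. The two conditional means of $|g(X_t)-g(X_0)|$ therefore add up to at least $\frac12$. By stationarity,
\begin{equation}\label{flux}
\tfrac12\min\{\pi(N_0),\pi(N_1)\}\le\bE|g(X_t)-g(X_0)|\le t\,\bE|Y\cdot\nabla g(X)|.
\end{equation}
Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,-1]$ and $\psi=1$ on $[1,\infty)$.

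\paragraph*{A function that separates two wells.}
Let $m\ne m_1$ be a local minimum and let $H=H(m)$, so that $H>V(m)$. The component $D$ of $\{V<H\}$ that contains $m$ does not contain $m_1$. Let $s_1,\dots,s_l$ be the points at which $\bar D$ meets the closure of another component. Let $e_j$ be the corresponding vectors from Lemma \ref{lem:morse}, oriented towards $D$. Choose $r>0$ so small that the balls $B(s_j,2r)$ are disjoint, contain no local minimum, and lie in the neighbourhoods given by that lemma. Choose smooth cut-offs $\zeta_j\colon\R^n\to[0,1]$, compactly supported in $B(s_j,2r)$ and equal to one on $B(s_j,r)$. Put $O=\bigcup_jB(s_j,r)$.

By Lemma \ref{lem:morse}, the sets $\bar D\setminus O$ and $\{V\le H\}\setminus(\bar D\cup O)$ are compact and disjoint. Let $N_1$ and $N_0$ be bounded open neighbourhoods of them with disjoint closures. If these are small enough, then on the support of $\zeta_j$ we have $e_j\cdot(x-s_j)\ge c$ in $N_1$ and $e_j\cdot(x-s_j)\le-c$ in $N_0$. The open set $O\cup N_0\cup N_1$ contains $\{V\le H\}$, and hence it contains $\{V\le H+c\}$ for some $c>0$. Fix $g_0\in C_c^\infty(\R^n;[0,1])$ with $g_0=1$ on $N_1$ and $g_0=0$ on $N_0$. None of these choices depends on $\beta$. Now set
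\[
\psi_j(t)=\psi\bigl(\sqrt\beta\,(t-e_j\cdot s_j)\bigr),\qquad g(x)=g_0(x)+\sum_j\zeta_j(x)\bigl(\psi_j(e_j\cdot x)-g_0(x)\bigr).
\]
For large $\beta$ we have $g=1$ on $N_1$ and $g=0$ on $N_0$. Furthermore,
\begin{equation}\label{gradg}
\nabla g(x)=\sum_j\zeta_j(x)\psi_j'(e_j\cdot x)e_j+R(x),\qquad |R|\le C\one_{\{V\ge H+c\}},
\end{equation}
because the remainder $R$ is bounded uniformly in $\beta$ and vanishes on $O\cup N_0\cup N_1$.

\paragraph*{The flux through the passes.}
Let $h=\beta^{1/2}e^{-\beta H}$. On the support of $\psi_j'(e_j\cdot x)$ we have $|e_j\cdot(x-s_j)|\le\beta^{-1/2}$. With \eqref{saddle} this gives
\begin{equation}\label{area}
\bE\bigl[\zeta_j(X)\psi_j'(e_j\cdot X)\bigr]\le Ch,\qquad\text{and also}\qquad \pi(V\ge H+c)\le Ch .
\end{equation}
Apply H\"older's inequality to \eqref{gradg}, and then Lemma \ref{lem:moment}:
\begin{align*}
\bE|Y\cdot\nabla g(X)|&\le\sum_j\bE\bigl[\psi_j'\,|e_j\cdot Y|^p\bigr]^{1/p}\,\bE\bigl[\zeta_j\psi_j'\bigr]^{1-1/p}+C\|Y\|_p\,\pi(V\ge H+c)^{1-1/p}\\
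&\le C\cA^{1/4}h^{1-1/p}\le C\cA^{1/4}h^{3/4}.
\end{align*}
The last step uses $0\le\frac1p-\frac14\le\frac1\beta$ and $h\ge e^{-\beta H}$. Since $N_1$ and $N_0$ are fixed neighbourhoods of $m$ and $m_1$, both have probability at least $ce^{-\beta V(m)}$. Inserting these bounds in \eqref{flux} and maximising over $m$, we obtain
\begin{equation}\label{lower1}
\tmix\ge c\,\cA^{-1/4}\beta^{-3/8}e^{\beta\Delta_*}.
\end{equation}

\paragraph*{Relaxation inside a well.}
If $k\ge2$, then $\Delta_*>0$ and \eqref{lower1} completes the proof. If $k=1$, then $\|X-m_1\|_2\le C\beta^{-1/2}$, and \eqref{virial} gives $\|Y\|_2\le C\beta^{-1/4}\cA^{1/4}$. Take $g(x)=\psi(\sqrt\beta\,e\cdot(x-m_1))$ for any unit vector $e$. The sets $\{g=0\}$ and $\{g=1\}$ have probability at least $c$, and $\bE|Y\cdot\nabla g(X)|\le C\beta^{1/4}\cA^{1/4}$. Hence \eqref{flux} gives $\tmix\ge c\,\cA^{-1/4}\beta^{-1/4}$. Together with \eqref{lower1}, this proves Theorem \ref{thm:speed}(a).

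\subsection{Verification of Remark \ref{rem:gibbs}}

Under the full Gibbs measure, $Y$ is independent of $X$ and $\bE|Y|\le C\beta^{-1/2}$. By \eqref{gradg} and \eqref{area}, $\bE|Y\cdot\nabla g(X)|\le Ce^{-\beta H}$, and \eqref{flux} gives the bound on the mixing time. In the original variables, the second identity in \eqref{virial} becomes
\[
\bE[u\cdot\sigma^\top Y]=-\frac{\beta-\bar\beta}{2\beta}\tr(\sigma\sigma^\top).
\]
Since $\bE|\sigma^\top Y|^2=\tr(\sigma\sigma^\top)/\beta$, the Cauchy--Schwarz inequality gives $J(u)\ge J(u^{\rm cd})$.

\section{Proof of the upper bounds}\label{app:upper}

We prove Theorem \ref{thm:speed}(b), which also implies the upper bound in Theorem \ref{thm:cost}. We first show that $\pi$ is comparable to a mixture of Gaussians with a common covariance. The flights will move the centres of these Gaussians.

\subsection{A Gaussian mixture comparable to the target}

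Fix a large constant $L\ge\sup\|\nabla^2V\|$ and define the Moreau-type envelope
\[
U(a)=\max_{x\in\R^n}\bigl(V(x)-L|x-a|^2\bigr)\ge V(a).
\]
The function being maximised has Hessian between $-3LI$ and $-LI$. Its maximiser $x(a)$ is the inverse of the map $\kappa(x)=x-\nabla V(x)/(2L)$. This map is a diffeomorphism of $\R^n$, and its derivative lies between $\frac12I$ and $\frac32I$. We have
\[
U(\kappa(x))=V(x)-\frac{|\nabla V(x)|^2}{4L}\le V(x),\qquad \nabla U(\kappa(x))=\nabla V(x).
\]
Thus $U$ is a Morse function with the same critical points, critical values and indices as $V$. For $a=\kappa(x)$ we have $a\cdot\nabla U(a)=x\cdot\nabla V(x)-|\nabla V(x)|^2/(2L)$. We choose $L$ so large that this is positive for all large $|a|$.

Let $G_a$ be the density of $\cN(a,(2\beta L)^{-1}I)$. The bounds on the Hessian give
\begin{equation}\label{gauss}
c\,e^{-\frac32\beta L|x-x(a)|^2}\le\frac{e^{-\beta U(a)}G_a(x)}{\pi(x)}\le C\,e^{-\frac12\beta L|x-x(a)|^2}\qquad\text{for all }a,x .
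\end{equation}
Let $\nu$ be the probability measure proportional to $e^{-\beta U(a)}da$. Its density is $\asymp\beta^{n/2}e^{-\beta U}$. Integrating \eqref{gauss} over $a$, with the substitution $a=\kappa(x')$, we obtain
\begin{equation}\label{pihat}
c\,\pi\le\hat\pi\le C\pi,\qquad\text{where }\ \hat\pi=\int G_a\,\nu(da).
\end{equation}

\subsection{Paths for the centres}

\begin{lem}\label{lem:paths}
There is a measurable family of $C^1$, piecewise $C^2$ curves $\xi_a\colon[0,1]\to\R^n$ from $a$ to $m_1$, with zero velocity at both ends, such that
\begin{equation}\label{paths}
\int\!\!\int_0^1e^{\beta U(\xi_a(s))}\,ds\,\nu(da)\le C,\qquad
\int\!\!\int_0^1|\xi_a''(s)|^2\,ds\,\nu(da)\le C\Lambda_\beta^4 .
\end{equation}
\end{lem}

\begin{proof}
We parametrise a polygon on $[0,1]$ by spending equal time on each edge and following the edge with the profile $3s^2-2s^3$. The velocity then vanishes at the vertices and nowhere inside an edge. If the polygon is traversed in time $t$ instead of time $1$, its integrated squared acceleration is multiplied by $t^{-3}$.

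\emph{Step 1: from $a$ to a local minimum.} We choose, independently of $\beta$, a local minimum $m(a)$ and a polygon $\alpha_a$ from $a$ to $m(a)$ such that
\begin{equation}\label{leg1}
\max_sU(\alpha_a(s))\le\tfrac98U(a),\qquad\int_0^1|\alpha_a''|^2ds\le CU(a),\qquad\nu\{a\colon m(a)=m\}\le Ce^{-\beta V(m)} .
\end{equation}
Take disjoint open balls $B_m$ around the local minima, on which $U$ is uniformly convex. For $a\in B_m$ use the segment from $a$ to $m$, and note that $|a-m|^2\le CU(a)$.

Let $R$ be so large that $B(0,R)$ contains these balls and $a\cdot\nabla U(a)>0$ for $|a|\ge R$. Let $a_0$ belong to the compact set $\bar B(0,R)\setminus\bigcup_mB_m$, on which $U\ge c$. As $a_0$ is not a local minimum, its component of $\{U<\frac{17}{16}U(a_0)\}$ contains a local minimum $m$ with $U(m)<U(a_0)$. Join $a_0$ to $m$ by a polygon in that component. For $a$ close to $a_0$, put the segment from $a$ to $a_0$ in front of this polygon. Then the first two bounds in \eqref{leg1} hold, and $U(a)\ge V(m)+c$. Finitely many such neighbourhoods cover the compact set, which gives a measurable choice with uniform constants.

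For $|a|>R$, first move radially to the sphere of radius $R$, and then continue as before. The function $U$ decreases along the radial segment, and $|a|^2\le CU(a)$. So the first two bounds in \eqref{leg1} hold for all $a$. By construction $\{a\colon m(a)=m\}\subset B_m\cup\{U\ge V(m)+c\}$, which gives the third.

\emph{Step 2: from a local minimum $m\ne m_1$ to $m_1$.} For every $r>0$, the points $m$ and $m_1$ lie in one component of $\{V\le H(m)+r\}$. A decreasing intersection of compact connected sets is connected, so this also holds for $r=0$. The map $\kappa$ fixes both points and $U\circ\kappa\le V$. Hence they lie in one component of $\{U\le H(m)\}$. By Lemma \ref{lem:morse}, they can be joined by a polygon $\omega_m$ that stays in $\{U<H(m)\}$ except at finitely many saddles, each of which is crossed inside an edge parallel to its unstable direction. At these crossings $U\circ\omega_m$ has nondegenerate maxima. Therefore
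\begin{equation}\label{leg2}
\int_0^1e^{\beta U(\omega_m(s))}ds\le C\beta^{-1/2}e^{\beta H(m)}.
\end{equation}

\emph{Step 3: timing.} The curve $\xi_a$ first traverses $\alpha_a$ in time $t_a$. If $m=m(a)\ne m_1$, it then traverses $\omega_m$ in time $t_m'$. It stays at $m_1$ for the remaining time. We take
\[
t_a=\tfrac13e^{-\beta U(a)/4},\qquad t_m'=\beta^{1/2}e^{-\beta(H(m)-V(m))},
\]
both of which are at most $\frac13$ for large $\beta$. By \eqref{leg1}, the first legs contribute at most
\[
C\beta^{n/2}\int e^{-\beta U/8}\,da\le C\qquad\text{and}\qquad C\beta^{n/2}\int Ue^{-\beta U/4}\,da\le C\beta^{-1}
\]
to the two integrals in \eqref{paths}. By \eqref{leg1} and \eqref{leg2}, the leg $\omega_m$ contributes at most
\[
Ce^{-\beta V(m)}\,t_m'\,\beta^{-1/2}e^{\beta H(m)}=C\qquad\text{and}\qquad Ce^{-\beta V(m)}(t_m')^{-3}=C\beta^{-3/2}e^{\beta(3H(m)-4V(m))}.
\]
The time spent at $m_1$ contributes at most $1$ and $0$. Comparison with \eqref{Lambda} finishes the proof.
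\end{proof}

The position during a flight will have the smooth probability density
\[
\mu=\int\!\!\int_0^1G_{\xi_a(s)}\,ds\,\nu(da).
\]
By \eqref{gauss} we have $G_a\le Ce^{\beta U(a)}\pi$. Together with \eqref{paths} and the convexity of Fisher information, this gives
\begin{equation}\label{mu}
\mu\le C\pi,\qquad\int|\nabla\log\mu|^2\mu\,dx\le2\beta Ln .
\end{equation}

\subsection{The resting dynamics}

Let $\delta>0$ be the fraction of time to be spent in flight. We require $\delta\le\delta_0$, where the constant $\delta_0\le\frac12$ is so small that $\delta_0\mu\le\pi/2$. The constants below do not depend on $\delta$. The probability density
\[
\rho=\frac{\pi-\delta\mu}{1-\delta}
\]
satisfies $\pi/2\le\rho\le\pi/(1-\delta)\le2\pi$.

Let $i(a)$ be the index of the global minimum nearest to $a$, with ties broken by the smallest index. Give the pair $(a,x)$ the law $\nu(da)G_a(x)dx$, so that $x$ has density $\hat\pi$. Define the smooth positive functions
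\[
\chi_i(x)=\bP(i(a)=i\mid x),\qquad\rho_i=\chi_i\rho .
\]
Let $M_i$ be the density of $\cN(0,\frac12\Omega_i^{-1})$. For a smooth, positive and integrable function $\varrho$ that vanishes at infinity, consider
\begin{equation}\label{rest}
dX_t=Y_t\,dt,\qquad dY_t=\bigl(\tfrac12\Omega_i^{-1}\nabla\log\varrho(X_t)-\Omega_iY_t\bigr)dt+dW_t .
\end{equation}
This is a Langevin equation with mass matrix $2\Omega_i$ and coercive energy $-\log\varrho(x)+y^\top\Omega_iy$. The generator applied to the energy is at most $\tr\Omega_i$, so there is no explosion, and the Gibbs measure $\varrho(x)M_i(y)\,dx\,dy$ is invariant.

A resting particle carries a label $i$ and follows \eqref{rest} with $\varrho=\rho_i$. On $\{1,\dots,k\}\times\R^{2n}$ we define the probability densities
\[
f(i,x,y)=\chi_i(x)\rho(x)M_i(y),\qquad\hat f(i,x,y)=\chi_i(x)\hat\pi(x)M_i(y).
\]
The first of them is invariant for the resting dynamics.

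\begin{lem}\label{lem:rest}
The force of the resting dynamics satisfies $\frac12\bE_f|F|^2\le(c_*+C\delta+o(1))\beta^{1/3}$ as $\beta\to\infty$.
\end{lem}

\begin{proof}
Given the label, $X$ and $Y$ are independent and $Y$ is centred. Hence
\begin{equation}\label{restcost}
\tfrac12\bE_f|F|^2=\sum_i\Bigl(\tfrac14\tr\Omega_i\int\rho_i\,dx+\tfrac18\int|\Omega_i^{-1}\nabla\log\rho_i|^2\rho_i\,dx\Bigr).
\end{equation}
We estimate separately the three terms of
\[
\nabla\log\rho_i=-\beta\nabla V+\nabla\log\chi_i+\nabla\log(1-\delta\mu/\pi).
\]

Let $D_i=\{x\colon i(x)=i\}$. The measure $\nu$ concentrates at the global minima, and $x-a\to0$ in probability. Therefore
\begin{equation}\label{chi}
\int\chi_i(1-\chi_i)\hat\pi\,dx\le\int|\chi_i-\one_{D_i}|\,\hat\pi\,dx\le\bP(i(a)\ne i(x))\longrightarrow0 .
\end{equation}
We also have $\int(\beta|\nabla V|^2)^2\pi\,dx\le C$. By \eqref{pihat}, \eqref{chi} and the Cauchy--Schwarz inequality, we may replace $\chi_i$ by $\one_{D_i}$ in the next two integrals, and we find
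\begin{equation}\label{main}
\int\chi_i\pi\,dx=w_i+o(1),\qquad\int|\Omega_i^{-1}\beta\nabla V|^2\chi_i\pi\,dx=(w_i+o(1))\tr\Omega_i .
\end{equation}

For the second term, differentiation of Bayes' formula gives
\[
\nabla\chi_i(x)=2\beta L\,\bE\bigl[(\one_{\{i(a)=i\}}-\chi_i(x))(a-x)\bigm|x\bigr].
\]
The conditional moment of order $4/3$ of the first factor is at most $2\chi_i(1-\chi_i)$. By H\"older's inequality,
\[
\frac{|\nabla\chi_i|^2}{\chi_i}\le C\beta^2\bigl(\chi_i(1-\chi_i)\bigr)^{1/2}\,\bE\bigl[|a-x|^4\bigm|x\bigr]^{1/2}.
\]
Integrate against $\rho\le C\hat\pi$ and apply the Cauchy--Schwarz inequality. By \eqref{chi} and $\bE|a-x|^4\le C\beta^{-2}$, we get $\int|\nabla\log\chi_i|^2\rho_i\,dx=o(\beta)$.

The third term equals $-\delta\mu(\pi-\delta\mu)^{-1}(\nabla\log\mu+\beta\nabla V)$. By \eqref{mu}, its squared norm in $L^2(\rho_i)$ is at most
\[
C\delta^2\Bigl(\int|\nabla\log\mu|^2\mu\,dx+\beta^2\int|\nabla V|^2\pi\,dx\Bigr)\le C\delta^2\beta .
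\]
Since $\|\Omega_i^{-1}\|^2\le C\beta^{-2/3}$ and $\rho_i\le\chi_i\pi/(1-\delta)$, the claim follows from \eqref{restcost}, \eqref{main} and the triangle inequality in $L^2(\rho_i)$.
\end{proof}

\subsection{The flights}

Fix a time scale $T>0$ and put $\tau=\delta T$. A resting particle takes off at the rate
\begin{equation}\label{rate}
\lambda(x)=\frac{\hat\pi(x)}{(1-\delta)T\rho(x)}\in\Bigl[\frac cT,\frac CT\Bigr].
\end{equation}
It then flies for the time $\tau$, lands, and rests again.

A \emph{fluctuation of type $i$} is a solution $(Z,\dot Z)$ of \eqref{rest} with $\varrho=G_0$. Its invariant density is $G_0\otimes M_i$. In stationarity, with $F^Z$ denoting its force,
\begin{equation}\label{Zmom}
\bE|Z|^2\le C\beta^{-1},\qquad\bE|\dot Z|^2\le C\beta^{-1/3},\qquad\bE|F^Z|^2\le C\beta^{1/3}.
\end{equation}
Fix smooth functions $r_0,r_1$ on $[0,1]$ with $r_0^2+r_1^2=1$, such that $(r_0,r_1)=(1,0)$ near $0$ and $(r_0,r_1)=(0,1)$ near $1$.

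Suppose that the particle takes off from the state $(i,x,y)$, and count time from this moment. The controller draws $a$ from its conditional law given $x$ and $i(a)=i$. It starts a fluctuation $Z^0$ of type $i$ at $(x-a,y)$. Independently, it draws $a'\sim\nu$ and starts a stationary fluctuation $Z^1$ of type $i(a')$. The two fluctuations are driven by
\[
dW^0=r_0\,dW-r_1\,d\tilde W,\qquad dW^1=r_1\,dW+r_0\,d\tilde W,
\]
where $r_0,r_1$ are evaluated at $t/\tau$ and $\tilde W$ is an auxiliary independent Brownian motion. By L\'evy's theorem, $W^0$ and $W^1$ are independent Brownian motions. Put $\xi(s)=\xi_a(2s)$ for $s\le\frac12$ and $\xi(s)=\xi_{a'}(2-2s)$ for $s\ge\frac12$. The flight is
\begin{equation}\label{flight}
X_t=\xi(t/\tau)+r_0(t/\tau)Z^0_t+r_1(t/\tau)Z^1_t,\qquad Y_t=\dot X_t,\qquad0\le t\le\tau .
\end{equation}
It starts at $(x,y)$. Since $r_0\,dW^0+r_1\,dW^1=dW$, it solves \eqref{free} with the force
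\begin{equation}\label{flightforce}
F_t=\tau^{-2}\xi''+\sum_{j=0,1}\bigl(\tau^{-2}r_j''Z^j_t+2\tau^{-1}r_j'\dot Z^j_t+r_jF_t^{Z^j}\bigr).
\end{equation}
The particle lands in the state $(i(a'),a'+Z^1_\tau,\dot Z^1_\tau)$. This state has law $\hat f$. It is independent of everything that happened up to take-off, and hence also of the landing time.

Now suppose that the take-off state has law $\hat f$. Then $a$ and $a'$ are independent with law $\nu$, and given $(a,a')$ the two fluctuations are independent and stationary. Their positions have the same density $G_0$, so $X_t$ has conditional density $G_{\xi(t/\tau)}$. Averaged over the duration of the flight, the position therefore has density $\mu$. By \eqref{paths}, \eqref{Zmom} and \eqref{flightforce},
\begin{equation}\label{flightcost}
\frac1\tau\int_0^\tau\bE|F_t|^2dt\le C\Bigl(\frac{\Lambda_\beta^4}{\tau^4}+\frac{\beta^{-1}}{\tau^4}+\frac{\beta^{-1/3}}{\tau^2}+\beta^{1/3}\Bigr)\le C\Bigl(\frac{\Lambda_\beta^4}{\tau^4}+\beta^{1/3}\Bigr).
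\end{equation}
The last step uses $\beta^{-1}\le\Lambda_\beta^4$ and the fact that the third term is the geometric mean of the second and the fourth. The same bounds show that $\int_0^\tau\bE|Y_t|^2dt<\infty$.

\subsection{Proof of Theorem \ref{thm:speed}(b)}

Let $\Xi_t$ be the full state of the system. It is $(i,X_t,Y_t)$ at rest. During a flight it consists of the elapsed time, the two centres and the states of the two fluctuations. Then $\Xi$ is a time-homogeneous strong Markov process, and $(X_t,Y_t,F_t)$ is a function of $\Xi_t$.

\paragraph*{The stationary law.}
Let $P_t$ be the semigroup of the resting dynamics, and let $P_t^\lambda$ be the same semigroup killed at rate $\lambda$. Apply Duhamel's formula $P_t=P_t^\lambda+\int_0^tP_{t-s}\lambda P_s^\lambda\,ds$ to the measure $f$. Since $fP_t=f$ and $\lambda f=\hat f/((1-\delta)T)$, we get
\[
f=fP_t^\lambda+\frac1{(1-\delta)T}\int_0^t\hat fP_s^\lambda\,ds .
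\]
By \eqref{rate}, the first term on the right vanishes as $t\to\infty$. So a resting period that starts with law $\hat f$ has expected occupation measure $(1-\delta)Tf$. Its take-off state has law $\lambda\cdot(1-\delta)Tf=\hat f$.

A cycle from one landing to the next thus has mean length $T$, and it starts and ends with the law $\hat f$. Its expected occupation measure, divided by $T$, is therefore an invariant probability measure for $\Xi$. Under this measure the position has density
\[
(1-\delta)\rho+\delta\mu=\pi .
\]
The stationary process is an admissible control. By Lemma \ref{lem:rest} and \eqref{flightcost}, its cost satisfies
\begin{equation}\label{total}
\cA\le(c_*+C\delta+o(1))\beta^{1/3}+C\delta^{-3}\Lambda_\beta^4T^{-4},
\end{equation}
where neither $C$ nor the term $o(1)$ depends on $T$.

\paragraph*{Mixing.}
Start $\Xi$ from an arbitrary state. The particle is at rest at some time $t_0\le\tau$ that is determined by this state. By \eqref{rate}, the next take-off time has a density of at least $c_0/T$ on $[t_0,2T]$, for some constant $c_0\in(0,\frac12]$. Since $2\tau\le T$, the following landing time has a density of at least $c_0/T$ on $[T,2T]$. The landing state has law $\hat f$ and is independent of that time. Hence
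\[
\bP(\Xi_{2T}\in\cdot\,)\ge\frac{c_0}T\int_0^T\bP_{\hat f}(\Xi_s\in\cdot\,)\,ds
\]
for every initial state. This is Doeblin's condition, and it implies
\begin{equation}\label{doeblin}
d(t)\le(1-c_0)^{\lfloor t/(2T)\rfloor}\le2e^{-c_0t/(2T)} .
\end{equation}

\paragraph*{Choice of the parameters.}
Given $\eps>0$, choose first $\delta$ and then $\beta_\eps$ so that the first term in \eqref{total} is at most $(c_*+\eps/2)\beta^{1/3}$ for $\beta\ge\beta_\eps$. If $b\ge(c_*+\eps)\beta^{1/3}$, the unused part of the budget is at least $\eps b/(2c_*+2\eps)$. It covers the second term in \eqref{total} when $T=C_\eps b^{-1/4}\Lambda_\beta$ with $C_\eps$ sufficiently large. Then $\cA\le b$, and \eqref{doeblin} is the asserted estimate. This completes the proofs of Theorems \ref{thm:cost} and \ref{thm:speed}.

\end{document}
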